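# Chebyshev Residual Descent: a Sharp Bias-Variance Trade-off for Learning a Linear Q* from k Next States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy control in large MDPs where the optimal value function $Q^*$ lies in a known bounded convex class, linear in $p$ features, and the data cover an optimal policy with concentrability $C$. Each sampled state-action pair comes with $k$ independent next states. Two next states suffice when computation is unlimited, whereas the usual convex methods have a bias of order $k^{-1/2}$. We introduce a residual gradient method whose updates are weighted by an estimated Chebyshev polynomial, the degree of which trades bias against variance. When rewards and values lie in $[-1,1]$ and the problem parameters are at most $p$, it estimates $Q^*$ in polynomial time with weighted $L_1$ error of order

$$\min\Big\{1,\ \frac{\log^2 C}{(1-\gamma)\,k^{1/2}\min(k,\log p)^{3/2}}\Big\}.$$

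The bias thus falls as $k^{-2}$ up to $k=\log p$. Assuming local pseudorandom generators with polynomial stretch, we prove that for $C\ge64$ and $\gamma\ge1/2$ no polynomial-time learner improves on this expression, except by a factor that depends only on the exponent of its running time.

## 1. Introduction

We ask how accurately a large Markov Decision Process (MDP) can be solved in polynomial time from one fixed set of samples, when a linear architecture represents the optimal value function but not necessarily any other.

LSPI (Lagoudakis & Parr, 2003) and its optimistic generalization LSλPI (Thiery & Scherrer, 2010) reuse a single **off-policy** sample set at every iteration. Their Bellman residual variant relies on **double sampling** (Baird, 1995): it needs two independent next states for each sampled pair. Thiery & Scherrer observe that a model removes this requirement. They also give experimental evidence that their parameter λ governs a **bias-variance trade-off** in control. This raises two questions. What happens between two next states and a full model? And is there a trade-off that every efficient control algorithm must make?

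To evaluate a fixed policy, two next states are enough, because the mean squared residual is a convex quadratic whose coefficients they estimate. In control this criterion is not convex. Approximate linear programming restores convexity by penalizing only positive residuals (de Farias & Van Roy, 2003; Desai et al., 2012). When each backup is replaced by an average over $k$ next states (Petrik et al., 2010), the one-sided penalty acquires a bias of order $k^{-1/2}$. This is the usual rate for a nonsmooth function of a conditional mean (Hu et al., 2020).

The statistical theory of learning a realizable $Q^*$ offline is well developed (Xie & Jiang, 2021; Foster et al., 2022; Liu et al., 2026). Computational lower bounds are known when the learner has to explore (Kane et al., 2022; Golowich et al., 2024; Rohatgi & Foster, 2025). These works do not determine what an efficient learner gains from additional next states.

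We answer this question up to constant factors. Write $H=1/(1-\gamma)$ and

$$\psi=\min\Big\{1,\ \frac{H\log^2C}{k^{1/2}\min(k,\log p)^{3/2}}\Big\}.\tag{1}$$

We assume a realizable $Q^*$, rewards and values in $[-1,1]$, and coverage of one optimal policy.

- **Algorithm.** Chebyshev Residual Descent (CRD) has a degree parameter $m$ between $\log C$ and $(k-1)/3$. Its bias is $O(Hk^{-1/2}m^{-3/2}\log^2C)$, and its variance bound grows exponentially with $m$ (Theorem 1). When the problem parameters are at most $p$, it attains error $O(\psi)$ in polynomial time.
- **Optimality.** Under a standard pseudorandomness assumption, for $k\le p$, $64\le C\le p$ and $\gamma\ge1/2$, every polynomial-time learner has error $\Omega(\psi)$ (Theorem 2). The constant depends only on the exponent of the running time.

The bounds match for estimating $Q^*$ and for choosing between two actions at a given state. For the loss of a whole policy, the upper bound needs all actions to be covered at the visited states. It is then optimal in $k$ and $C$ when $k\le\log p$, with a gap of one factor $H$. Figure 1 compares the approaches.

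| Method | Next states | Polynomial time | Remaining bias |
|---|---|---|---|
| Global residual minimization | 2 | | $0$ |
| Sampled linear programming | $k$ | × | $O(k^{-1/2})$ |
| CRD | $k$ | × | $O(k^{-1/2}\min(k,\log p)^{-3/2})$ |
| Any learner, under Assumption 1 | $k$ | × | $\Omega(k^{-1/2}\min(k,\log p)^{-3/2})$ |

*Figure 1. Dependence on the number of next states, for fixed $\gamma$ and $C$.*

We borrow several tools. Unbiased estimation of a polynomial inside a window chosen by sample splitting, with moment matching as its dual, comes from functional estimation (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2019). A change of regime at logarithmic $k$ also occurs in learning populations of binomial parameters (Vinayak et al., 2019). The use of local generators for hardness of learning follows Daniely & Vardi (2021). Unreachable states that look like reachable ones appear in Foster et al. (2022).

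Section 2 gives the notation and two inequalities for the exact case. Section 3 presents CRD and its performance bound. Section 4 constructs the hard instances.

## 2. Exact case: one-sided residuals

We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, random rewards with mean $\mathcal R(s,a)$, and discount $\gamma\in(0,1)$. For a policy $\pi$, let $P_\pi$ be the transition matrix on state-action pairs, and let $B_\pi Q=\mathcal R+\gamma P_\pi Q$. The optimality operator $BQ=\max_\pi B_\pi Q$ has the unique fixed point $Q^*$. The corresponding state values are $V^\pi$ and $V^*$.

For a distribution $\rho$ on pairs, we write $\rho(Q)$ for the mean of $Q$, and $\|Q\|_{\rho,1}=\rho(|Q|)$. The discounted occupancy measure is

$$d_\rho^\pi=(1-\gamma)\rho(I-\gamma P_\pi)^{-1}.$$

We set $x^+=\max(x,0)$. Logarithms are natural, and $T_N$ is the Chebyshev polynomial of degree $N$.

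The following inequalities underlie the linear programming approach.

**Lemma 1.** *Let $\pi$ be greedy for $Q$, let $\delta=BQ-Q$, and let $\pi^*$ be optimal. Then*

$$\|Q-Q^*\|_{\rho,1}\le\rho(Q-Q^*)+2H\,d_\rho^{\pi^*}(\delta^+),\tag{2}$$

$$(\gamma P_\pi-I)(Q-Q^*)\ge\delta.\tag{3}$$

*Proof.* Since $BQ\ge B_{\pi^*}Q$, we have $Q^*-Q\le\gamma P_{\pi^*}(Q^*-Q)+\delta$. Iterating gives $(Q^*-Q)^+\le(I-\gamma P_{\pi^*})^{-1}\delta^+$. Inequality (2) follows from $|x|=x+2(-x)^+$. The left side of (3) equals $\delta+Q^*-B_\pi Q^*$, and $B_\pi Q^*\le Q^*$. ∎

Inequality (3) can be multiplied by any nonnegative weight. With a model, one would take the indicator of $\{\delta>0\}$, and (2) would then give a direction of progress toward $Q^*$. The residual gradient method uses the weight $\delta$ instead. That weight is easy to estimate, but it is sometimes negative. We want a nonnegative weight that separates positive from negative residuals as sharply as $k$ next states allow.

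## 3. Approximate case: CRD

### Approximation architecture

Let $Q_w(s,a)=\phi(s,a)^{\mathrm T}w$, with $\phi(s,a)\in\mathbb R^p$ and $\|\phi(s,a)\|_2\le1$. Let $\mu$ be the sampling distribution, and $\rho$ the distribution under which error is measured.

**(A1) Realizability.** There is a known compact convex set $\mathcal W$ of diameter at most $W$, with $W\ge1$, and a vector $w^*\in\mathcal W$ with $Q_{w^*}=Q^*$. The rewards and all $Q_w$, $w\in\mathcal W$, take values in $[-1,1]$.

**(A2) Coverage.** For some optimal policy $\pi^*$ and a known $C\ge2$, we have $d_\rho^{\pi^*}\le C\mu$.

The bound in (A1) fixes the unit: errors are measured relative to the larger of the reward bound and the value bound.

The learner receives $n$ independent samples. Each consists of:

- a pair $(s,a)\sim\mu$;
- $k$ independent outcomes $(r_1,s_1'),\dots,(r_k,s_k')$ of that pair;
- an independent pair $(\bar s,\bar a)\sim\rho$, with no outcome.

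As in LSPI, states are observed only through their feature vectors. The temporal differences of a sample are

$$X_j=r_j+\gamma\max_{a'}Q_w(s_j',a')-Q_w(s,a).$$

Given $(s,a)$ and $w\in\mathcal W$, they are independent, lie in $[-3,3]$, and have mean $\delta_w(s,a)$, where $\delta_w=BQ_w-Q_w$.

### 3.1. Bellman residual minimization

We first recall the standard reason why two next states are statistically sufficient.

**Proposition 1.** *Under (A1) and (A2), with $k=2$ and $n\ge2$, there is an estimator satisfying*

$$E\|Q_{\widehat w}-Q^*\|_{\rho,1}=O\Big(H\sqrt C\,\Big(\frac{p\log(nW)}n\Big)^{1/4}+\frac W{\sqrt n}\Big).$$

*Proof.* The product $X_1X_2$ has mean $\mu(\delta_w^2)$, is bounded by $9$, and is $12$-Lipschitz in $w$. Apply Hoeffding's inequality on a $1/n$-net of $\mathcal W$. With probability at least $1-1/n$, the empirical mean of $X_1X_2$ is uniformly within $\zeta=O(\sqrt{p\log(nW)/n})$ of $\mu(\delta_w^2)$.

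Among the $w$ for which this empirical mean is at most $\zeta$, let $\widehat w$ minimize the empirical mean of $Q_w(\bar s,\bar a)$. On the above event, $w^*$ is feasible and $\mu(\delta_{\widehat w}^2)\le2\zeta$. The first term of (2) is then at most $W$ times the error of the empirical mean feature vector, and this error has expected norm at most $n^{-1/2}$. The second term is at most $2H\sqrt{2C\zeta}$ by Cauchy–Schwarz. Outside the event, the error is at most $2$. ∎

This estimator solves a nonconvex problem. Section 4 shows that, under Assumption 1, no polynomial-time learner has the same guarantee.

### 3.2. The Chebyshev weight

Fix an integer $m$ with $\log C\le m\le(k-1)/3$, and set

$$N=2m+1,\qquad b=\Big\lfloor\frac{k-1}{3m}\Big\rfloor,\qquad\Delta=\frac{12}{\sqrt b},\qquad t=\Delta\,\frac{\log^2(5C)}{N^2}.$$

Since $\log(5C)\le m+2\le N$, we have $t\le\Delta$. With $c_j=\cos(2\pi j/N)$, define

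$$h(\delta)=\frac{4^m\,t}{C\Delta}\prod_{j=1}^m\Big(1+\frac\delta\Delta-c_j\Big)^2.$$

This polynomial is nonnegative. The factorization $T_N(x)-1=4^m(x-1)\prod_{j=1}^m(x-c_j)^2$ gives

$$\delta\,h(\delta)=\frac tC\Big(T_N\Big(1+\frac\delta\Delta\Big)-1\Big).\tag{4}$$

From $X_1,\dots,X_{k-1}$, form $2m$ batches of size $b$ and one batch of size $mb$, all disjoint. Denote their averages by $Y_1,Y_1',\dots,Y_m,Y_m'$ and $\bar Y$. By independence,

$$\widehat h=\frac{4^m\,t}{C\Delta}\prod_{j=1}^m\Big(1+\frac{Y_j}\Delta-c_j\Big)\Big(1+\frac{Y_j'}\Delta-c_j\Big)$$

is an unbiased estimate of $h(\delta_w(s,a))$. The weight of the sample is

$$G=\begin{cases}0&\text{if }\bar Y<-\Delta,\\ \widehat h&\text{if }|\bar Y|\le\Delta,\\ 2&\text{if }\bar Y>\Delta.\end{cases}\tag{5}$$

The weight $G$ can be negative, but its mean cannot.

**Lemma 2.** *Let the $X_j$ be independent with values in $[-3,3]$ and common mean $\delta$, and let $g=E[G]$. Then*

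$$g\ge0,\qquad g\,\delta\ge\delta\,\mathbf 1\{\delta\ge t\}-\frac{4t}C,\qquad E[G^2]\le9^{4m}.$$

*Proof.* Since $\bar Y$ and $\widehat h$ are independent,

$$g=\Pr(|\bar Y|\le\Delta)\,h(\delta)+2\Pr(\bar Y>\Delta)\ge0.\tag{6}$$

Hoeffding's inequality gives, for $y\ge0$ and either sign,

$$\Pr\big(\pm(\bar Y-\delta)\ge y\Delta\big)\le e^{-8my^2}.\tag{7}$$

Put $x=|\delta|/\Delta$ and $y=(x-1)^+$. The second claim is immediate when $0\le\delta<t$.

*Case $\delta\ge t$.* We have $\cosh u\le1+u^2$ on $[0,1]$, so $1+t/\Delta\ge\cosh(\log(5C)/N)$. Therefore

$$T_N(1+t/\Delta)\ge\cosh\log(5C)\ge2C+1,$$

and $h(t)\ge2$ by (4). Since $h$ increases on $[0,\infty)$, equations (6) and (7) give

$$g\ge2\Pr(\bar Y\ge-\Delta)\ge2(1-e^{-8m})\ge1.$$

*Case $\delta<0$.* We bound the contribution of each term of (6) to $g|\delta|$.

If $x\le2$, then $|T_N(1-x)|\le1$, so $|\delta|h(\delta)\le2t/C$. If $x>2$, then $y>1$ and

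$$|T_N(1-x)|=T_N(y)\le(2y)^N\le e^{3my},$$

while $\Pr(|\bar Y|\le\Delta)\le e^{-8my^2}$. In both cases the first term contributes at most $2t/C$.

The second term contributes at most

$$2\Delta x\,e^{-8m(1+x)^2}\le2\Delta e^{-8m}\le2t/C.$$

The last inequality uses $e^{-m}\le1/C$ and $t\ge\Delta/(9m^2)\ge\Delta e^{-7m}$.

*Second moment.* Each of the $2m$ random factors in $\widehat h$ has mean at most $2+x$ in absolute value, and variance at most $9/(b\Delta^2)=1/16$. Its second moment is therefore at most $(3+x)^2$. Since $t/(C\Delta)\le1/2$ and $2(3+x)\le8e^{y/4}$,

$$E[\widehat h^2]\le\tfrac14\big(2(3+x)\big)^{4m}\le\tfrac14\,8^{4m}e^{my}.$$

By (7), $\Pr(|\bar Y|\le\Delta)\le e^{-8my^2}$. Since $y-8y^2\le1/32$, we obtain

$$E[G^2]\le\tfrac14\,8^{4m}e^{m/32}+4\le9^{4m}.\qquad∎$$

Let $\Gamma=5CH\,81^m$ and $\eta=W/(\Gamma\sqrt n)$. The algorithm makes one pass over the samples.

> **Algorithm 1: Chebyshev Residual Descent**
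>
> Choose any $w_1\in\mathcal W$. For $i=1,\dots,n$, using the $i$-th sample:
>
> 1. Let $\pi_i$ be greedy for $Q_{w_i}$.
> 2. Compute $X_1,\dots,X_{k-1}$ at $w_i$, and the weight $G$ from (5).
> 3. Set $v_i=\phi(\bar s,\bar a)+2CH\,G\,\big(\gamma\phi(s_k',\pi_i(s_k'))-\phi(s,a)\big)$.
> 4. Let $w_{i+1}$ be the Euclidean projection of $w_i-\eta v_i$ onto $\mathcal W$.
>
> Return $\bar w=\frac1n\sum_{i=1}^nw_i$.

### 3.3. Discussion

Like LSλPI, CRD is off-policy and changes its greedy policy without waiting for an evaluation to finish. It uses $O(nk|\mathcal A|p)$ arithmetic operations and $n$ projections.

The last next state supplies the direction of the update, and the others supply an independent weight. This is the double sampling principle, with a polynomial in place of the residual.

The gain comes from the fact that negative residuals need no penalty. The value $\delta=0$ can therefore sit at an endpoint of the interval on which (4) is small. A polynomial of degree $N$ resolves distances of order $N^{-2}$ near an endpoint, compared with $N^{-1}$ in the interior.

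### 3.4. Performance bound

**Theorem 1 (Bias-variance bound for CRD).** *Assume (A1) and (A2), and let $m$ be an integer with $\log C\le m\le(k-1)/3$. Then*

$$E\|Q_{\bar w}-Q^*\|_{\rho,1}\le\frac{75\,H\log^2(5C)}{k^{1/2}\,m^{3/2}}+\frac{5\,CHW\,81^m}{\sqrt n}.$$

*Proof.* Condition on $w_i$. Write $e=Q_{w_i}-Q^*$, $\delta=\delta_{w_i}$ and $g(s,a)=E[G\mid s,a,w_i]$. Given $(s,a)$, the weight $G$ is independent of $s_k'$. Since $g\ge0$, inequality (3) gives

$$E[v_i\mid w_i]^{\mathrm T}(w_i-w^*)=\rho(e)+2CH\,\mu\big(g\cdot(\gamma P_{\pi_i}-I)e\big)\ge\rho(e)+2CH\,\mu(g\delta).$$

By (A2) and Lemma 2,

$$d_\rho^{\pi^*}(\delta^+)\le t+C\mu\big(\delta\mathbf 1\{\delta\ge t\}\big)\le5t+C\mu(g\delta).$$

Substituting both inequalities in (2) yields

$$\|Q_{w_i}-Q^*\|_{\rho,1}\le10Ht+E[v_i\mid w_i]^{\mathrm T}(w_i-w^*).\tag{8}$$

We finish with the usual projected gradient argument (Zinkevich, 2003). Projection does not increase the distance to $w^*$, so

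$$2\eta\,v_i^{\mathrm T}(w_i-w^*)\le\|w_i-w^*\|_2^2-\|w_{i+1}-w^*\|_2^2+\eta^2\|v_i\|_2^2.$$

We have $\|v_i\|_2\le1+4CH|G|$, so Lemma 2 gives $E\|v_i\|_2^2\le\Gamma^2$. Sum over $i$, take expectations, and use (8) and the convexity of the norm:

$$E\|Q_{\bar w}-Q^*\|_{\rho,1}\le10Ht+\frac{W^2}{2\eta n}+\frac{\eta\Gamma^2}2=10Ht+\frac{W\Gamma}{\sqrt n}.$$

Finally, $k\le3m(b+1)\le6mb$ and $N\ge2m$. Hence $10t\le30\sqrt6\,\log^2(5C)\,k^{-1/2}m^{-3/2}$, and $30\sqrt6<75$. ∎

**Corollary 1.** *Assume (A1) and (A2), that $k,C,H,W,|\mathcal A|\le p$, and that projection onto $\mathcal W$ takes polynomial time. Then expected error $O(\psi)$, with an absolute constant, is attained in time polynomial in $p$.*

*Proof.* If $k\le3\lceil\log C\rceil$, then $\psi$ is bounded below by an absolute constant, and any $w\in\mathcal W$ will do. Otherwise take

$$m=\min\big(\lfloor(k-1)/3\rfloor,\lceil\log p\rceil\big),\qquad n=p^{17}.$$

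Then $m\ge\log C$ and $m\ge\min(k,\log p)/6$. The second term in Theorem 1 is $O(1/p)=O(\psi)$. The first term is of the order of the fraction in (1), and the error never exceeds $2$. ∎

The value error also controls decisions. If $\pi$ is greedy for $Q$, then

$$V^*(s)-Q^*(s,\pi(s))\le\sum_a|Q(s,a)-Q^*(s,a)|.\tag{9}$$

We call the left side the *regret* of the action $\pi(s)$. If $\rho$ is uniform on the actions of one state, the regret at that state is at most $|\mathcal A|\,\|Q-Q^*\|_{\rho,1}$.

**Corollary 2.** *Suppose that for every policy started at $s_0$, the discounted occupancy of each state $s$ is at most $C_0\min_a\rho(s,a)$. Then the greedy policy $\pi$ of $Q_{\bar w}$ satisfies*

$$V^*(s_0)-V^\pi(s_0)\le C_0H\,\|Q_{\bar w}-Q^*\|_{\rho,1}.$$

*Proof.* By the performance difference identity, the left side is $H$ times the mean regret under the state occupancy of $\pi$. Apply (9). ∎

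For example, suppose that $\rho=\mu$ and that $\mu$ covers every policy started from $s_0$ or from $\mu$, in the senses above. With $m=\lfloor(k-1)/3\rfloor$ and $n\to\infty$, CRD returns a policy with expected loss $O(k^{-2})$, for fixed $\gamma$, $C$ and $C_0$.

## 4. Hard instances

We use the following form of the assumption that Goldreich's local functions are pseudorandom generators with arbitrary polynomial stretch (Goldreich, 2000; Applebaum & Lovett, 2016; Daniely & Vardi, 2021). We state it against circuits.

**Assumption 1.** *For every integer $c'$, there are an integer $K$ and a balanced predicate $f:\{\pm1\}^K\to\{\pm1\}$ with the following property. Let $z$ be uniform in $\{\pm1\}^d$. Let $I_1,\dots,I_{d^{c'}}$ be independent uniform $K$-tuples of distinct indices in $\{1,\dots,d\}$, and let the $b_j$ be independent uniform signs. For all large $d$, every polynomial-size circuit family distinguishes $(I_j,f(z_{I_j}))_j$ from $(I_j,b_j)_j$ with advantage at most $1/3$.*

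A learner is a randomized algorithm that is given $\gamma$, $C$, $\mathcal W$ and the samples. It returns a value estimate, which need not be linear, or an action at a given state. Its running time includes reading the samples and evaluating its output. We take $\gamma$ rational, with polynomial bit length.

**Theorem 2 (Optimality).** *Suppose Assumption 1 holds. For every integer $c\ge1$ there is $\kappa_c>0$ with the following property. Fix a learner running in time $p^c$. For all large $p$, and all $1\le k\le p$, $64\le C\le p$ and $\gamma\in[1/2,1)$:*

*(a) There is a two-action MDP satisfying (A1) and (A2), with $\mathcal W=[-1,1]^p$ and $\rho$ uniform on the actions of a state $s_0$, on which the learner's expected error in $\|\cdot\|_{\rho,1}$ is at least $\kappa_c\psi$. For a learner that returns an action at $s_0$, the same bound holds for its expected regret.*

*(b) If $k\le\log p$, the same conclusions hold, with another $\rho$, for an MDP in which $d_\rho^\pi\le C\mu$ for every policy $\pi$ and the condition of Corollary 2 holds with $C_0=6$.*

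The loss of a policy is at least the regret of its first action. Part (b) therefore shows that, for $k\le\log p$, the policy bound has the optimal dependence on $k$ and $C$.

For $k\le2$ we have $\psi=1$. So under Assumption 1, every polynomial-time implementation of LSλPI has constant worst-case loss on this class, whatever the schedule of λ.

The idea of the proof is to give many pairs the same feature vector and the same optimal value, but different mean rewards. A pair with a lower reward is compensated by better next states. The generator hides this compensation. An efficient learner is left to estimate the largest mean reward from $k$ observations per pair, and moment matching limits how well this can be done.

### 4.1. Matching moments

The following is the Chebyshev construction familiar from support size estimation (Wu & Yang, 2019).

**Lemma 3.** *Let $M\ge1$ be an integer and $0<\tau\le1/4$. There are finitely supported probability measures $\alpha$ on $\{0\}\cup[\tau,1]$ and $\beta$ on $[\tau,1]$ that have the same first $M$ moments and satisfy $\alpha(\{0\})\ge e^{-3M\sqrt\tau}$.*

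*Proof.* Let $F(u)=T_M\big(\frac{1+\tau-2u}{1-\tau}\big)$. Choose $u_0<\dots<u_M$ in $[\tau,1]$ with $F(u_i)=(-1)^i$. By Lagrange interpolation, every polynomial $q$ of degree at most $M$ satisfies

$$q(0)=\sum_il_i\,q(u_i),\qquad l_i=\prod_{j\ne i}\frac{u_j}{u_j-u_i}.$$

The sign of $l_i$ is $(-1)^i$, so

$$\sum_i|l_i|=F(0)\le\Big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^M\le e^{3M\sqrt\tau}.$$

Consider the measure with mass $1$ at $0$ and masses $(-l_i)^+$ at $u_i$, and the measure with masses $l_i^+$ at $u_i$. They agree on all polynomials of degree at most $M$. Their common total mass is at most $F(0)$. Normalizing gives $\alpha$ and $\beta$. ∎

### 4.2. The MDPs

Let $d=p-2$, and take $K$ and $f$ from Assumption 1 with $c'=c+2$. Put $\kappa=2^{-K}/(3K)$. In this section we redefine $m$, $\Delta$ and $t$, which play the same roles as before:

$$m=\min(k,\lceil\log p\rceil),\qquad M=(c+1)m,\qquad\sqrt\tau=\min\Big(\frac12,\frac{\log C}{6M}\Big),$$

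$$\Delta=\frac\kappa4\sqrt{\frac mk},\qquad t=\min\Big(\frac{\Delta\tau}2,\frac1{3H}\Big).$$

Lemma 3 provides $\alpha$ and $\beta$ with $\alpha(\{0\})\ge C^{-1/2}$. Moreover, for some $\kappa_c'>0$ that depends only on $c$,

$$Ht\ge\kappa_c'\,\psi.\tag{10}$$

If $\sqrt\tau=\log C/(6M)$, this follows by substitution. Otherwise $\log p\ge\log C>m$. Then $m=k$, so $\Delta\tau=\kappa/16$, and (10) follows from $\psi\le1$.

The MDP depends on a sign $\theta$ and a secret $z\in\{\pm1\}^d$. It has two variants, one for each part of the theorem.

**States.** A *type* is a pair $(\xi,u)$, where either $\xi=\theta$ and $u$ is in the support of $\alpha$, or $\xi=-\theta$ and $u$ is in the support of $\beta$. Let $\nu_\theta$ be the distribution that draws $\xi$ uniformly, and then draws $u$ from $\alpha$ if $\xi=\theta$ and from $\beta$ otherwise.

A *tag* is a pair $(I,\sigma)$, where $I=(i_1,\dots,i_K)$ is a tuple of distinct indices in $\{1,\dots,d\}$ and $\sigma\in\{\pm1\}^K$.

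The states are $s_0$, a sink, one *plain* state for each type, and one *tagged* state for each type and tag. The actions are $0$ and $1$.

**Features.** Let $e_0,\dots,e_{d+1}$ be the standard basis of $\mathbb R^p$.

| State | $\phi(s,0)$ | $\phi(s,1)$ |
|---|---|---|
| $s_0$ | $\gamma e_0/3$ | $0$ |
| sink | $0$ | $0$ |
| plain | $e_0/3$ | $e_0/3$ |
| tagged $(I,\sigma)$ | $e_0/3$ | $e_0/3+\frac1{3K}\big(\sum_j\sigma_je_{i_j}-(K-1)e_{d+1}\big)$ |

The features do not depend on the type. They have $\ell_1$ norm at most $1$, so $|Q_w|\le1$ on $\mathcal W=[-1,1]^p$. Set

$$w^*=(3\theta Ht,\ z,\ 1)\in\mathcal W.$$

At a tagged state, $Q_{w^*}(s,1)-Q_{w^*}(s,0)$ equals $1/(3K)$ if $\sigma=z_I$, and is negative otherwise. Therefore

$$\max_aQ_{w^*}(s,a)=\theta Ht+\frac{\mathbf 1\{\sigma=z_I\}}{3K}.\tag{11}$$

We use two tag distributions, both with $I$ uniform.

- Under $D_0$, $\sigma$ is uniform subject to $f(\sigma)\ne f(z_I)$. The last term of (11) is always zero.
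- Under $D_1$, $\sigma$ is uniform. The last term of (11) has mean $\kappa$.

**Rewards and transitions.** Call a pair *ordinary* if it is either action of a plain state, or action $0$ of a tagged state. Let $\omega(u)=1$ in variant (a), and $\omega(u)=u$ in variant (b).

An ordinary pair of type $(\xi,u)$ gives a reward in $\{\pm1\}$ with mean

$$\ell=\xi t-\Delta u.$$

Its next state is independent of the reward and has type $(\theta,0)$. The next state is tagged with probability $\omega(u)$, and plain otherwise. When it is tagged, the tag is drawn from $D_1$ with probability

$$\chi=\frac{\theta t-\ell}{\gamma\kappa\,\omega(u)},$$

and from $D_0$ otherwise. For $u=0$ we have $\ell=\theta t$, and we set $\chi=0$.

To see that $\chi\in[0,1]$, write $\theta t-\ell=(\theta-\xi)t+\Delta u$. If $\xi\ne\theta$, then $u\ge\tau$, so $2t\le\Delta u$. In all cases, therefore, $0\le\theta t-\ell\le2\Delta u$. This gives $0\le\chi\le2\Delta/(\gamma\kappa)\le1$.

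The remaining pairs behave as follows.

- Action $1$ at a tagged state gives the deterministic reward $Q_{w^*}(s,1)$ and leads to the sink.
- The pair $(s_0,0)$ gives reward $0$, and has the same next-state distribution as an ordinary pair of type $(\theta,0)$.
- The pair $(s_0,1)$ and both sink actions give reward $0$ and lead to the sink.

**Realizability.** At an ordinary pair, (11) gives

$$BQ_{w^*}=\ell+\gamma\big(\theta Ht+\omega(u)\chi\kappa\big)=\theta t+\gamma\theta Ht=\theta Ht=Q_{w^*}.$$

At $(s_0,0)$ both sides equal $\gamma\theta Ht$. At the other pairs the equation holds by definition. Thus $Q_{w^*}=Q^*$, which proves (A1). In particular,

$$Q^*(s_0,0)-Q^*(s_0,1)=\gamma\theta Ht.\tag{12}$$

**Coverage.** The distribution $\mu$ gives mass $1/8$ to each of the four pairs at $s_0$ and at the sink. With the remaining probability $1/2$, it draws a type from $\nu_\theta$ and returns the following pair of that type:

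- in variant (a), action $0$ at a tagged state whose tag is drawn from $D_0$;
- in variant (b), a uniform action at the plain state.

In variant (a), $\rho$ is uniform on the two pairs at $s_0$. Apart from $s_0$ and the sink, an optimal policy visits only states of type $(\theta,0)$ with tag distribution $D_0$, and it takes action $0$ there. Hence

$$d_\rho^{\pi^*}\le\max\big(8,\,4/\alpha(\{0\})\big)\,\mu\le C\mu.$$

In variant (b), $\rho$ is uniform on the six pairs at $s_0$, the sink and the plain state of type $(\theta,0)$. Since $\omega(0)=0$, no policy leaves these three states. Each of the six pairs has $\mu$-mass at least $\alpha(\{0\})/8\ge1/C$. So every policy is covered, and $C_0=6$ is valid.

### 4.3. Proof of Theorem 2

We first treat a learner that returns an action at $s_0$. By (12), finding the optimal action is the same as finding $\theta$.

**The distinguisher.** We are given a challenge $(I_j,b_j)_j$ as in Assumption 1. Draw $\theta$ uniformly, and generate $p^c$ samples by following the description above. Whenever a tag from $D_0$ is needed, take an unused pair $(I_j,b_j)$, and draw $\sigma$ uniformly subject to $f(\sigma)\ne b_j$. For large $p$, this uses at most $p^c(k+1)\le d^{c+2}$ pairs.

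The secret $z$ is not needed anywhere else, because $\mu$ never selects action $1$ at a tagged state. Run the learner, and accept if its action corresponds to $\theta$.

This procedure is a polynomial-size randomized circuit. The parameters and the measures $\alpha,\beta$ are hard-wired to polynomially many bits, which changes the acceptance probabilities by $o(1)$.

If $b_j=f(z_{I_j})$, the samples have the distribution of those of the MDP indexed by $(\theta,z)$.

**Uniform challenge bits.** Now suppose that the $b_j$ are independent uniform signs. Since $f$ is balanced, every simulated tag has distribution $D_1$, independently of the other tags, the types and the rewards. A sample can then depend on $\theta$ only when its pair is ordinary. Even then, it depends on $\theta$ only through its $k$ rewards and the $k$ indicators that its next states are tagged.

Suppose first that $m=k$, which includes variant (b). For fixed $\xi$, the probability of any value of these $2k$ variables is a polynomial in $u$ of degree at most $2k\le M$. Changing $\theta$ only exchanges $\alpha$ and $\beta$. By Lemma 3, the distribution of the sample does not depend on $\theta$.

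Suppose next that $m=\lceil\log p\rceil<k$. We are then in variant (a), so only the rewards matter. Relative to uniform signs, their density given the type is

$$\prod_{j=1}^k(1+\ell r_j)=\sum_{S\subseteq\{1,\dots,k\}}\ell^{|S|}\prod_{j\in S}r_j.$$

Fix $\xi$, and compare the mixtures over $u\sim\alpha$ and $u\sim\beta$. The terms with $|S|\le M$ cancel. We have $|\ell|\le2\Delta$, and the products $\prod_{j\in S}r_j$ are orthonormal. The squared $L_2$ distance between the two densities is therefore at most

$$4\sum_{j>M}\binom kj(2\Delta)^{2j}\le4\sum_{j>M}\Big(\frac{4e\Delta^2k}j\Big)^j\le4\sum_{j>M}e^{-2j}\le e^{-2M}.$$

Here we used $4e\Delta^2k/j\le e\kappa^2/4\le e^{-2}$. The total variation distance per sample is thus at most $e^{-M}\le p^{-c-1}$.

In both cases, the data sets for $\theta=1$ and $\theta=-1$ are within total variation distance $1/p$. With uniform challenge bits, the distinguisher accepts with probability at most $1/2+o(1)$.

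**Completing the argument.** By Assumption 1, on the true MDP with uniform $(\theta,z)$, the learner finds the optimal action with probability at most $5/6+o(1)$. For large $p$, there is therefore a pair $(\theta,z)$ on which it fails with probability at least $1/7$. This holds uniformly in $(k,C,\gamma)$, since a circuit family may use any admissible values for each $p$. By (12), the expected regret is at least $Ht/14$.

For a learner that returns an estimate $\widehat Q$, apply this result to its greedy action at $s_0$. In both variants, $\rho$ gives mass at least $1/6$ to each pair at $s_0$. Inequality (9) then yields

$$E\|\widehat Q-Q^*\|_{\rho,1}\ge Ht/84.$$

By (10), the theorem holds with $\kappa_c=\kappa_c'/84$. ∎

## Conclusion

With a bounded linear $Q^*$ and coverage of an optimal policy, two next states per sample suffice when computation is unlimited. Under Assumption 1, and in the parameter range common to Corollary 1 and Theorem 2, the best error attainable in polynomial time is instead of order $\psi$. It falls as $k^{-2}$ up to $k=\log p$, and as $k^{-1/2}(\log p)^{-3/2}$ afterwards. CRD attains this rate by increasing the degree of its weight until either the next states or the polynomial sample budget run out.

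The constants and the sample exponent in Corollary 1 are large, so we claim no practical efficiency. For whole policies, a factor $H$ separates our bounds, and the matching lower bound covers only $k\le\log p$. The hard instances also sample states that are unreachable from $\rho$, so they do not determine the sharp rate when $\rho=\mu$.
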